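# Strongly Convex Finite Sums in Arbitrary Norms: The Optimal Dependence on $n$ and $\kappa$

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods minimize an average of $n$ smooth convex functions with condition number $\kappa$ using $\mathcal O((n+\kappa)\log\frac1\epsilon)$ gradients. The known non-Euclidean versions of this rate assume strong convexity relative to a given Bregman divergence. We determine the dimension-free oracle complexity when the average is only strongly convex with respect to the norm that defines smoothness.

We propose an incremental method, driven by sampled secant pairs, that needs $\mathcal O((n+\kappa^{3/2})\log\frac1\epsilon)$ gradients in every finite-dimensional normed space. Conversely, for $\kappa$ and $1/\epsilon$ above absolute constants, we construct a norm in which every randomized method needs $\Omega(n+\kappa\sqrt{\min\{n,\kappa\}}\log\frac1\epsilon)$ oracle calls. Together with Katyusha for $n<\kappa$, this shows that the worst-case complexity over norms, at any fixed small accuracy, is $\Theta(n+\kappa\sqrt{\min\{n,\kappa\}})$. In particular, the rate of SAGA does not extend to general norms.

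The method also benefits from norms that it is never given. With Euclidean steps and Euclidean condition number $\kappa_2$, it needs $\mathcal O((n+\sqrt{\kappa\kappa_2})\log\frac\kappa\epsilon)$ gradients, given only a bound $\kappa\le\kappa_2$ on the condition number in some norm.

## 1 Introduction

Regularized empirical risk minimization leads to the composite finite-sum problem

$$\min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i\in[n]}f_i(x).\tag{1}$$

Here $\mathbf E$ is a finite-dimensional space with a norm $\|\cdot\|$. Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex, both with respect to this norm. The function $h$ is known, proper, closed and convex. We write $x^*$ for the minimizer and $\kappa=L/\mu$ for the condition number.

**Variance reduction.** For a Euclidean norm, variance reduced (VR) methods such as SVRG (Johnson and Zhang, 2013), SAGA (Defazio et al., 2014) and SARAH (Nguyen et al., 2017) converge linearly with complexity $\mathcal O((n+\kappa)\log\frac1\epsilon)$. Katyusha (Allen-Zhu, 2018) replaces $\kappa$ by $\sqrt{n\kappa}$, and this term is optimal (Woodworth and Srebro, 2016).

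**Non-Euclidean VR methods.** Xie et al. (2022) proposed SAGA-BB, which reads its step-size from sampled secant pairs, and stated the rate $\mathcal O((n+\kappa)\log\frac1\epsilon)$ for arbitrary norms. In their result, $\mu$ is a constant of *generalized* strong convexity, measured against the Bregman divergence of a distance generating function (DGF) supplied to the algorithm. They point out that the existing linear rates all depend on this assumption. The non-Euclidean linear rates of Allen-Zhu (2018) and of Jin et al. (2026) have assumptions of the same kind.

Ordinary strong convexity does not supply such a DGF. The usual remedy is to restart with a DGF of quadratic growth (Juditsky and Nesterov, 2014). This multiplies the condition number by the growth constant $\rho$ of the DGF. One can always arrange $\rho\le\kappa$ (Lemma 2), which gives $n+\kappa^2$ for SAGA and $n+\kappa\sqrt n$ for Katyusha.

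To our knowledge, the latter is the best dimension-free guarantee that follows from earlier work. We also know of no finite-sum lower bound for this class beyond the Euclidean one. The non-Euclidean bounds of Guzmán and Nemirovski (2015) concern a single smooth convex function. This leaves a basic question open: *does the rate of SAGA hold in every norm under ordinary strong convexity, and if not, what is the right rate?*

### 1.1 Contribution

The rate of SAGA fails, and we identify its replacement.

- We propose SARAH with secant extrapolation (SARAH-SE). Given $L$ and $\mu$, it solves Problem (1) in every norm with $\mathcal O((n+\kappa^{3/2})\log\frac1\epsilon)$ gradients. It stores a constant number of vectors.
- For large $\kappa$ and small $\epsilon$, we prove the lower bound $\Omega(n+\kappa\sqrt{\min\{n,\kappa\}}\log\frac1\epsilon)$ in a suitable norm. It holds for all randomized algorithms, with no span assumption and no bound on the queries. For $n\ge\kappa$, a bound $\Omega(\kappa^{3/2})$ already holds in dimension $\kappa^{\mathcal O(1)}$, for the maximum of the $\ell_\infty$ norm and a scaled $\ell_2$ norm.
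- We give upper and lower bounds for each growth constant $1\le\rho\le\kappa$. Both have leading factor $n+\sqrt{\rho\kappa\min\{n,\kappa\}}$, and they match up to a logarithmic factor. The case $\rho=1$ is the Euclidean theory.
- The norm that defines $\kappa$ need not be known to the algorithm. With Euclidean steps, SARAH-SE replaces Katyusha's term $\sqrt{n\kappa_2}$ by $\sqrt{\kappa\kappa_2}$, where $\kappa$ may be the best condition number over all norms.

| Result | Complexity |
|---|---|
| Restarted SAGA | $n+\kappa^2$ |
| Restarted Katyusha | $n+\kappa\sqrt n$ |
| **SARAH-SE** | $n+\kappa^{3/2}$ |
| Euclidean lower bound | $n+\sqrt{n\kappa}$ |
| **Our lower bound** | $n+\kappa\sqrt{\min\{n,\kappa\}}$ |

*Table 1: Worst case over norms under ordinary strong convexity, at a fixed small accuracy.*

The closest precedent for our upper bound is due to Jain et al. (2018). For least squares, they obtained the geometric mean of a Euclidean and a statistical condition number. Agarwal et al. (2020) obtained related rates for linear models by leverage score sampling. Our analysis needs neither quadratic components nor linear predictors.

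## 2 Algorithm

We first recall the ingredients of the method (Section 2.1) and then combine them (Section 2.2).

### 2.1 Secant Pairs and Recursive Gradients

**Secant pairs.** For two consecutive points and a random index $i$, let

$$s_k=x_k-x_{k-1},\qquad y_k=\nabla f_i(x_k)-\nabla f_i(x_{k-1}).$$

The step-sizes of Barzilai and Borwein (1988) and Xie et al. (2022) compare $\langle y_k,s_k\rangle$ with a squared norm. The product $\langle y_k,s_k\rangle$ itself involves no norm, so it can carry an estimate from one geometry to another.

**Recursive estimator.** SARAH uses $\widetilde\nabla_k=\widetilde\nabla_{k-1}+y_k$. Its error $e_k=\widetilde\nabla_k-\nabla f(x_k)$ is a martingale. In a general norm, $\mathbb E\|e_k\|_*^2$ can be much larger than the sum of the variances of the increments, so we do not bound it. We treat $e_k$ as a linear perturbation of the objective, whose effect is of order $\kappa\sum_j\mathbb E\langle y_j,s_j\rangle$.

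**Gradient extrapolation.** Adding a multiple of the last gradient difference to the search direction goes back to Hessian-driven damping (Alvarez et al., 2002) and to the gradient extrapolation method of Lan and Zhou (2018). With weight $\theta$, it decreases our Lyapunov function by a multiple of $\theta\,\mathbb E\langle y_k,s_k\rangle$ per step.

### 2.2 SARAH With Secant Extrapolation

The last two effects cancel when $\theta$ is a large multiple of $\kappa$. This leads to Algorithm 1. In it, $\psi$ is a DGF and $V$ is the Bregman divergence of $\psi(\cdot-x_0)$.

> **Algorithm 1: One epoch of SARAH-SE**
>
> **Input:** $x_0\in\operatorname{dom}h$, DGF $\psi$, parameters $\theta,\tau,\eta,m$.
>
> **Initialize:** $z_0=x_0$, $\ \widetilde\nabla_0=\nabla f(x_0)$, $\ y_0=0$.
>
> **For** $k=0,1,\dots,m$:
>
> 1. $z_{k+1}=\arg\min_z\big\{\langle\widetilde\nabla_k+\theta y_k,z\rangle+h(z)+\frac1\eta V(z,z_k)\big\}$.
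> 2. $x_{k+1}=(1-\tau)x_k+\tau z_{k+1}$.
> 3. Draw a fresh uniform $i\in[n]$ and set $y_{k+1}=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$.
> 4. $\widetilde\nabla_{k+1}=\widetilde\nabla_k+y_{k+1}$.
>
> **Return** $x_k$ for an independent uniform $k\in[m]$.

SARAH-SE repeats Algorithm 1, starting each epoch from the previous output. An epoch costs $n+2(m+1)$ gradients. The output index can be drawn in advance, so no table of points or gradients is needed.

## 3 Theory in General Norms

### 3.1 Preliminary

**Norms and smoothness.** The dual norm is $\|y\|_*=\max\{\langle y,x\rangle:\|x\|\le1\}$. For a differentiable $g$, let $D_g(x,x')=g(x)-g(x')-\langle\nabla g(x'),x-x'\rangle$. The function $g$ is $L$-smooth if $\|\nabla g(x)-\nabla g(x')\|_*\le L\|x-x'\|$ on $\mathbf E$. It is $\mu$-strongly convex if $D_g(x,x')\ge\frac\mu2\|x-x'\|^2$ on $\mathbf E$.

In any norm, a convex $L$-smooth function satisfies the standard inequalities

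$$\|\nabla g(x)-\nabla g(x')\|_*^2\le\min\big\{2LD_g(x,x'),\ L\langle\nabla g(x)-\nabla g(x'),x-x'\rangle\big\}.\tag{2}$$

The first follows by taking one steepest descent step on $D_g(\cdot,x')\ge0$. The second is its symmetrization.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex, with respect to $\|\cdot\|$. We put $\kappa=L/\mu$.

By the optimality of $x^*$, this assumption gives

$$F(x)-F(x^*)\ge D_f(x,x^*)\ge\tfrac\mu2\|x-x^*\|^2.\tag{3}$$

**Distance generating functions.** A DGF for a norm is a differentiable function $\psi:\mathbf E\to[0,\infty)$ that is $1$-strongly convex in that norm and has $\psi(0)=0$. It has *growth constant* $\rho$ if $\psi(u)\le\frac\rho2\|u\|^2$ for all $u$.

The algorithm works with a norm $|\cdot|$, which may or may not equal $\|\cdot\|$.

**Assumption 2.** Each $f_i$ is $L'$-smooth with respect to $|\cdot|$. The function $\psi$ is a DGF for $|\cdot|$, and $\mu'\psi(x^*-x)\le F(x)-F(x^*)$ for all $x$. We put $\kappa'=L'/\mu'$ and assume $\kappa'\ge\kappa$, decreasing $\mu'>0$ if necessary.

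**Oracle model.** A query $(i,x)\in[n]\times\mathbf E$ returns $f_i(x)$ and $\nabla f_i(x)$. Only queries are counted. For $0<\epsilon\le\frac12$ and a starting point $x^{(0)}\in\operatorname{dom}h$, an *$\epsilon$-solution* is a point $\hat x$ with

$$F(\hat x)-F(x^*)\le\epsilon\,\big(F(x^{(0)})-F(x^*)\big).$$

An algorithm *finds* one if it succeeds with probability at least $2/3$. By Markov's inequality, expected relative error $\epsilon/3$ is enough.

### 3.2 Convergence Analysis

The following lemma takes the place of the usual variance bound. It involves neither the dimension nor the DGF.

**Lemma 1 (Variance Bound).** *Under Assumption 1, let $x\in\operatorname{dom}h$ be any function of the indices drawn by Algorithm 1. Then, for every $k$,*

$$-\mathbb E\langle e_k,x-x^*\rangle\le\frac12\mathbb E\big[F(x)-F(x^*)\big]+4\kappa\sum_{j=1}^k\mathbb E\langle y_j,s_j\rangle.$$

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, choose*

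$$\theta=200\kappa,\qquad\tau=\frac1{20\sqrt{\kappa\kappa'}},\qquad\eta=\frac\tau{\mu'},\qquad m=\Big\lceil\frac{20}\tau\Big\rceil.$$

*Each epoch costs $n+\mathcal O(\sqrt{\kappa\kappa'})$ queries, and the output $x^{(t)}$ of epoch $t$ satisfies*

$$\mathbb E[F(x^{(t)})]-F(x^*)\le2^{-t}\Big(1+\frac{4\kappa}{\sqrt{\kappa'}}\Big)\big(F(x^{(0)})-F(x^*)\big).$$

The algorithm sees the norm $\|\cdot\|$ only through the number $\kappa$. Taking $\psi=\frac12\|\cdot\|_2^2$ gives the following result.

**Corollary 1 (Unknown Norm).** *Suppose Assumption 1 holds in the Euclidean norm, with known constants whose ratio is $\kappa_2$. Suppose it also holds in some unknown norm, with a known ratio $\kappa\le\kappa_2$. Then SARAH-SE with Euclidean proximal steps finds an $\epsilon$-solution with $\mathcal O((n+\sqrt{\kappa\kappa_2})\log\frac\kappa\epsilon)$ queries.*

This improves on $n+\sqrt{n\kappa_2}$ when $\kappa\ll n\ll\kappa_2$. If $\kappa$ is unknown, one can give equal budgets to the guesses $\min\{2^j,\kappa_2\}$ and keep the output with the smallest objective. This costs a factor $\mathcal O(\log 2\kappa_2)$.

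For $C^2$ components, the best $\kappa$ over all norms is the least number such that

$$\nabla^2f_i(x)\preceq\kappa\,\nabla^2f(x')\qquad\text{for all }i,x,x'.$$

It is attained by the norm $\|u\|^2=\sup_{i,x}u^\top\nabla^2f_i(x)u$.

As an example, let $f_i(x)=\ell_i(a_i^\top x)$ with $1\le\ell_i''\le\Lambda$ and $\Sigma=\frac1n\sum_ia_ia_i^\top\succ0$. The norm defined by $\Sigma$ has condition number at most $\Lambda\max_ia_i^\top\Sigma^{-1}a_i$. SARAH-SE benefits from this bound without forming $\Sigma$.

### 3.3 Strongly Convex Case in a Given Norm

We now let the two norms coincide. A suitable DGF always exists.

**Lemma 2.** *Under Assumption 1, there is a quadratic DGF for $\|\cdot\|$ with growth constant $\kappa$. One can be chosen from the norm and $\kappa$ alone, without any query.*

**Corollary 2 (Every Norm).** *Suppose Assumption 1 holds with known constants, and a DGF with growth constant $\rho\le\kappa$ is given. Then SARAH-SE finds an $\epsilon$-solution with $\mathcal O((n+\kappa\sqrt\rho)\log\frac\kappa{\rho\epsilon})$ queries. Using restarted Katyusha instead when $n<\kappa$ gives*

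$$\mathcal O\Big(\big(n+\sqrt{\rho\kappa\min\{n,\kappa\}}\big)\log\frac\kappa{\rho\epsilon}\Big).$$

*In particular, $\mathcal O\big((n+\kappa\sqrt{\min\{n,\kappa\}})\log\frac1\epsilon\big)$ queries suffice in every finite-dimensional normed space.*

### 3.4 Lower Bound

In this section $h=0$ and $x^{(0)}=0$. The algorithm knows the norm, $L$ and $\mu$. It may use unlimited computation and query any point.

**Theorem 2 (Lower Bound).** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $n\ge1$, $\kappa\ge\kappa_0$, $1\le\rho\le\kappa$ and $0<\epsilon\le e^{-32}$. Then there are a dimension $d$ and a norm on $\mathbb R^d$, for which $\frac12\|\cdot\|_2^2$ is a DGF with growth constant $\rho$, such that every randomized algorithm that finds an $\epsilon$-solution of all instances satisfying Assumption 1 with ratio $\kappa$ makes at least*

$$c_0\Big(n+\sqrt{\rho\kappa\min\{n,\kappa\}}\,\log\frac1\epsilon\Big)$$

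*queries in the worst case.*

Take $\rho=\kappa\ge\kappa_0$ and compare with Corollary 2. For fixed $\epsilon\le e^{-32}$ and all $n$, the worst-case complexity over norms is

$$\Theta\big(n+\kappa\sqrt{\min\{n,\kappa\}}\big).$$

For $n\le\kappa^{3/2}$, the two bounds also agree in the factor $\log\frac1\epsilon$.

The dimension in Theorem 2 is very large. However, the failure of the rate $n+\kappa$ needs neither a large dimension nor a complicated norm.

**Theorem 3 (Explicit Norm).** *Let $n\ge\kappa\ge\kappa_0$ and $\epsilon=e^{-32}$. For some $d\le\kappa^{\mathcal O(1)}$, finding an $\epsilon$-solution under Assumption 1 requires $\Omega(\kappa^{3/2})$ queries in $\mathbb R^d$ with the norm*

$$\|x\|=\max\big\{\|x\|_\infty,\ \sqrt{\kappa_0/\kappa}\,\|x\|_2\big\}.$$

So even a complexity of $(n+\kappa)\operatorname{polylog}(n,\kappa,d)$ is impossible in general norms.

The idea is easiest to see for $n=\kappa$. Start from the chain of Nesterov (2004), with about $\sqrt\kappa$ links, and hide each link in a random component. Finding a link then costs about $\kappa$ queries. However, the quadratic form of a path does not dominate $\|x\|_\infty^2$ up to a constant, so the condition number is too large.

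We therefore replace each vertex by an expander on about $\sqrt\kappa$ vertices, which restores strong convexity. The graph still has bounded degree, so the additional routes speed up the search only by a constant factor.

## 4 Conclusion

Generalized strong convexity cannot be replaced by ordinary strong convexity in the rate of SAGA. For $n\ge\kappa$, the worst-case cost of a fixed small accuracy rises from $n+\kappa$ to $n+\kappa^{3/2}$, and secant extrapolation of a recursive estimator attains this cost.

Our results count oracle calls, and computing the DGF of Lemma 2 may be expensive for a complicated norm. The lower bound is a worst case over norms, and it does not match the factor $\log\frac1\epsilon$ on the term $n$ when that term dominates. Two questions remain: the complexity in each individual space, and whether the parameters of SARAH-SE can be read from the secant pairs.

## A Proof of Lemma 1

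Define

$$\Gamma(e)=\sup_u\Big\{-\langle e,u-x^*\rangle-\tfrac12\big(F(u)-F(x^*)\big)\Big\},$$

so that $\Gamma(0)=0$. The conjugate of a closed function that is $\sigma$-strongly convex in a norm is $\frac1\sigma$-smooth in the dual norm (see Kakade et al., 2012). Since $\frac12F$ is $\frac\mu2$-strongly convex,

$$\Gamma(e+v)\le\Gamma(e)+\langle v,\nabla\Gamma(e)\rangle+\tfrac1\mu\|v\|_*^2 .$$

Let $\bar y_j=\nabla f(x_j)-\nabla f(x_{j-1})$. This is the mean of $y_j$ given the earlier indices. We have $e_0=0$ and $e_j-e_{j-1}=y_j-\bar y_j$, so the linear terms vanish in expectation. Hence

$$\mathbb E\Gamma(e_k)\le\frac1\mu\sum_{j=1}^k\mathbb E\|y_j-\bar y_j\|_*^2\overset{(a)}\le\frac4\mu\sum_{j=1}^k\mathbb E\|y_j\|_*^2\overset{(b)}\le4\kappa\sum_{j=1}^k\mathbb E\langle y_j,s_j\rangle,$$

where (a) uses the triangle and Jensen inequalities, and (b) uses (2).

Finally, the definition of $\Gamma$ gives $-\langle e_k,x-x^*\rangle\le\frac12(F(x)-F(x^*))+\Gamma(e_k)$ on every sample path. ∎

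## B Proof of Theorem 1

Consider one epoch with a fixed $x_0$. Set $x_{-1}=x_0$, so that $s_0=0$. Write

$$\delta_k=\mathbb E[F(x_k)-F(x^*)],\quad D_k=\mathbb ED_f(x^*,x_k),\quad V_k=\mathbb EV(x^*,z_k),\quad b_k=\mathbb E\langle y_k,s_k\rangle .$$

All four quantities are nonnegative. Also define

$$F_k=F+\langle e_k,\cdot\rangle,\qquad T_k=\mathbb E[F_k(x_k)-F_k(x^*)].$$

Then $T_0=\delta_0$. The point $x_{k+1}$ is fixed before $y_{k+1}$ is drawn, so

$$T_{k+1}=\mathbb E[F_k(x_{k+1})-F_k(x^*)].\tag{4}$$

**One iteration.** The function $F_k-h-D_f(\cdot,x_k)$ is affine with slope $\widetilde\nabla_k$. Step 2 and the convexity of $h$ therefore give

$$F_k(x_{k+1})-(1-\tau)F_k(x_k)-\tau F_k(x^*)\le\tau R_k+D_f(x_{k+1},x_k)-\tau D_f(x^*,x_k),\tag{5}$$

where $R_k=\langle\widetilde\nabla_k,z_{k+1}-x^*\rangle+h(z_{k+1})-h(x^*)$. Moreover,

$$\mathbb ED_f(x_{k+1},x_k)\le\mathbb E\langle\nabla f(x_{k+1})-\nabla f(x_k),s_{k+1}\rangle=b_{k+1}.$$

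The optimality condition of step 1 and the three-point identity for $V$ give

$$R_k+\theta\langle y_k,z_{k+1}-x^*\rangle\le\frac1\eta\Big(V(x^*,z_k)-V(x^*,z_{k+1})-\frac12|z_{k+1}-z_k|^2\Big).$$

Apply Young's inequality to $\theta\langle y_k,z_k-z_{k+1}\rangle$, and then (2) in the norm $|\cdot|$. This yields

$$R_k\le\frac1\eta\big(V(x^*,z_k)-V(x^*,z_{k+1})\big)+\frac{\eta\theta^2L'}2\langle y_k,s_k\rangle-\theta\langle y_k,z_k-x^*\rangle.\tag{6}$$

Step 2 implies $z_k=x_k+\frac{1-\tau}\tau s_k$. The three-point identity for $f$ gives

$$\mathbb E\langle y_k,x_k-x^*\rangle=D_k-D_{k-1}+\mathbb ED_f(x_k,x_{k-1}).$$

Hence

$$\mathbb E\langle y_k,z_k-x^*\rangle\ge\frac{1-\tau}\tau b_k+D_k-D_{k-1}.\tag{7}$$

The parameters satisfy $\tau/\eta=\mu'$, $\ \tau\eta\theta L'=\frac12$ and $\tau\le\frac1{20}$. Combining (4)–(7), we obtain

$$T_{k+1}-(1-\tau)T_k+\tau D_k+\frac\theta2b_k-b_{k+1}\le\mu'(V_k-V_{k+1})+\tau\theta(D_{k-1}-D_k).$$

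**One epoch.** Sum over $k=0,\dots,m$ and put $B=\sum_{k=1}^mb_k$. Since $\mu'V_0=\mu'\psi(x^*-x_0)\le\delta_0$,

$$T_{m+1}+\tau\sum_{k=1}^m(T_k+D_k)+\Big(\frac\theta2-1\Big)B+\mu'V_{m+1}-b_{m+1}\le2\delta_0+\tau\theta D_0.\tag{8}$$

By (4) and Lemma 1, $T_k\ge\frac12\delta_k-4\kappa B$ for $1\le k\le m+1$. Substitute this into (8). Since $\tau m\le21$, the coefficient of $B$ becomes at least $100\kappa-1-88\kappa\ge0$.

To handle $b_{m+1}$, we use three facts:

- $s_{m+1}=\frac\tau{1-\tau}(z_{m+1}-x_{m+1})$;
- $\frac12|z-x^*|^2\le V(x^*,z)$;
- $\frac12|x-x^*|^2\le\psi(x^*-x)\le(F(x)-F(x^*))/\mu'$.

They give

$$b_{m+1}\le L'\,\mathbb E|s_{m+1}|^2\le8\tau^2\kappa'(\mu'V_{m+1}+\delta_{m+1})\le\tfrac1{50}(\mu'V_{m+1}+\delta_{m+1}).$$

This is absorbed by $\frac12\delta_{m+1}+\mu'V_{m+1}$. What remains of (8) is

$$\frac\tau2\sum_{k=1}^m(\delta_k+2D_k)\le2\delta_0+\tau\theta D_0.$$

Let $\omega=2\sqrt{\kappa/\kappa'}\le2$, so that $\tau\theta=5\omega$. Since $\tau m\ge20$,

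$$\frac1m\sum_{k=1}^m(\delta_k+\omega D_k)\le\frac15\delta_0+\frac\omega2D_0 .$$

Each epoch therefore at least halves the expectation of $\Phi(x)=F(x)-F(x^*)+\omega D_f(x^*,x)$.

**Initial value.** By (2) and (3),

$$D_f(x^*,x)\le\|\nabla f(x)-\nabla f(x^*)\|_*\|x-x^*\|\le2\sqrt\kappa\,\big(F(x)-F(x^*)\big).$$

Thus $\Phi(x^{(0)})\le(1+4\kappa/\sqrt{\kappa'})(F(x^{(0)})-F(x^*))$, which proves the theorem. ∎

## C Proofs of Lemma 2 and Corollary 2

**Lemma 2.** The map $\nabla f$ is Lipschitz, so by Rademacher's theorem it is differentiable at some point. Let $Q$ be the symmetric part of its derivative there, divided by $\mu$. Strong convexity and smoothness give

$$\|u\|^2\le\langle Qu,u\rangle\le\kappa\|u\|^2\qquad\text{for all }u.$$

The set of symmetric operators with this property is therefore nonempty, and it depends only on the norm and $\kappa$. For any member $Q$, the function $\frac12\langle Qu,u\rangle$ is the required DGF. ∎

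**Corollary 2.** By (3), Assumption 2 holds with $|\cdot|=\|\cdot\|$, $L'=L$ and $\mu'=\mu/\rho$. Theorem 1 with $\kappa'=\rho\kappa$ gives the first bound.

For the second, we use the non-Euclidean, non-strongly convex version of Katyusha (Allen-Zhu, 2018). For convex $L$-smooth components and a $1$-strongly convex DGF, it uses $\mathcal O(nS)$ gradients and has expected error

$$\mathcal O\Big(\frac{F(x_0)-F(x^*)}{S^2}+\frac{L\,V(x^*,x_0)}{nS^2}\Big).$$

With the DGF $\psi(\cdot-x_0)$, we have $V(x^*,x_0)\le\frac\rho\mu(F(x_0)-F(x^*))$. So $\mathcal O(n+\sqrt{n\rho\kappa})$ gradients halve the expected error, and restarting gives the claim.

The last statement is the case $\rho=\kappa$, which Lemma 2 makes available in every norm. ∎

## D Proof of Theorem 2

The functions below are flat near the origin in order to hide coordinates, as in Woodworth and Srebro (2016). A cutoff makes distant queries uninformative; a similar device appears in arXiv:2612.25554. Section D.5 adapts the path counting argument of first passage percolation (see Kesten, 1986).

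### D.1 The graph and the norm

There is an absolute integer $\Delta\ge3$ such that, for every $W\ge1$, some graph $X_W$ on $W$ vertices has degrees at most $\Delta-2$ and satisfies

$$\sum_v(p_v-\bar p)^2\le\Delta\sum_{uv\in X_W}(p_u-p_v)^2\qquad\text{for all }p\in\mathbb R^W,\tag{9}$$

where $\bar p$ is the mean of $p$. For large $W$, this follows from the spectral gap of random $4$-regular graphs (Friedman, 2008). For bounded $W$, take a complete graph.

**Parameters.** Put $C_0=144\Delta$ and $\kappa_0=200\Delta C_0$, and define

$$K=\frac\kappa{\kappa_0},\qquad\lambda=\max\Big\{\frac1\rho,\frac1K\Big\},\qquad q_1=\min\{n,\lfloor K\rfloor\},\qquad q=C_0q_1,$$

$$w=C_0K,\qquad c=\frac wq=\frac K{q_1},\qquad N=\sqrt{c/\lambda},\qquad W=\big\lceil1/\sqrt{c\lambda}\,\big\rceil.$$

Then $\lambda\le1\le c$, $\ N\ge1$, $\ W\le2N$ and $W^2\le4q_1$. Since $\log\frac1\epsilon\ge32$, there is an even integer $J$ such that $M=JW$ satisfies

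$$4N\le\frac N8\log\frac1\epsilon\le M\le\frac N4\log\frac1\epsilon.\tag{10}$$

**The graph.** Take layers $0,1,\dots,M$, each a copy of $X_W$, and join corresponding vertices of consecutive layers. Call the vertex set $\mathcal V$. All degrees are at most $\Delta$.

Block $0$ is layer $0$. For $j\in[J]$, block $j$ consists of layers $(j-1)W+1,\dots,jW$. An edge belongs to the later of the blocks of its endpoints. Each block has at most $\Delta W^2\le q/2$ edges.

**Lemma 3.** *For $p\in\mathbb R^{\mathcal V}$, let $\mathcal E(p)=\lambda\sum_vp_v^2+c\sum_{uv}(p_u-p_v)^2$. Then $\max_vp_v^2\le(2\Delta+6)\mathcal E(p)$.*

*Proof.* Let $\bar p_k$ be the mean of $p$ on layer $k$. By (9) and $c\ge1$, we have $(p_v-\bar p_k)^2\le\Delta\mathcal E(p)$ on that layer. Jensen's inequality gives

$$\sum_k\bar p_k^2\le\frac{\mathcal E(p)}{\lambda W},\qquad\sum_k(\bar p_{k+1}-\bar p_k)^2\le\frac{\mathcal E(p)}{cW}.$$

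By the Cauchy–Schwarz inequality,

$$\max_k\bar p_k^2\le\min_k\bar p_k^2+\sum_k|\bar p_{k+1}^2-\bar p_k^2|\le\frac{\mathcal E(p)}{\lambda WM}+\frac{2\mathcal E(p)}{W\sqrt{c\lambda}}\le3\mathcal E(p).$$

The last step uses $\lambda M\ge\lambda N=\sqrt{c\lambda}\ge1/W$. Now apply $p_v^2\le2(p_v-\bar p_k)^2+2\bar p_k^2$. ∎

**The coordinates.** Let $P$ be a large integer, fixed in Section D.4. A *labeling* gives each vertex $v$ outside layer $0$ a label $a_v\in[P]$. The *address* of such a vertex is

$$\iota(v)=\big(v,\ a_v,\ \text{the labels of all vertices in earlier blocks}\big).$$

On layer $0$ we put $\iota(v)=v$. Let $I$ be the set of all possible addresses, and let $\mathbf E=\mathbb R^I$.

**The norm.** Call a set of edges *thin* if it has at most one edge in each block. Define

$$\|x\|^2=\max\Big\{\lambda\|x\|_2^2,\ \ \frac14\max_{\iota,\,S}\sum_{uv\in S}\big(x_{\iota(u)}-x_{\iota(v)}\big)^2\Big\},\tag{11}$$

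where $\iota$ ranges over the address maps of all labelings and $S$ over all thin sets. This is a norm, and it does not depend on any particular labeling.

A vertex meets at most two edges of a thin set, so $\lambda\|x\|_2^2\le\|x\|^2\le\|x\|_2^2$. Hence $\frac12\|\cdot\|_2^2$ is a DGF with growth constant $1/\lambda\le\rho$.

### D.2 The functions

Draw the labels independently and uniformly. Independently for each block, draw a uniform injection from its edges into $[q]$. Write $\pi(uv)$ for the value assigned to the edge $uv$. We abbreviate $x_{\iota(v)}$ to $x_v$, and call the coordinates outside $\iota(\mathcal V)$ *unused*.

Fix a smooth nonincreasing function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\phi_r$ by

$$\phi_r(0)=\phi_r'(0)=0,\qquad\phi_r''(t)=\zeta(|t|/r).$$

Then $\phi_r(t)=t^2/2$ on $[-r,r]$ and $|\phi_r'|\le2r$. Also, $\phi_r''$ is nondecreasing in $r$.

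For a large number $Z\ge4|\mathcal V|$, put

$$U(t)=(1-\lambda)\big(\phi_1(t)-\phi_{2/Z}(t)\big),$$

$$\Psi(s,t)=\phi_{4Z}(s-t)-\zeta\big(Z\sqrt{s^2+t^2}\big)\,\phi_{2/Z^2}(s-t).$$

Both functions vanish, together with their gradients, when their arguments lie in $[-Z^{-2},Z^{-2}]$. For $i\in[q]$, define

$$g_i(x)=\frac12\|x\|_2^2-\sigma\!\!\sum_{v\in\text{layer }0}\!\!x_v-\zeta\Big(\frac{\|x\|_2}Z\Big)\sum_vU(x_v)+w\,\zeta\Big(\frac{\|x\|_2}{Z^2}\Big)\!\sum_{\pi(uv)=i}\!\Psi(x_u,x_v).\tag{12}$$

The number $\sigma$ is fixed in Section D.3. The components of the instance are

$$f_l=n\int_{(l-1)/n}^{l/n}g_{\lceil qs\rceil}\,ds,\qquad l\in[n].$$

Their average is $f=\frac1q\sum_ig_i$. Since $q/n\le C_0$, each $f_l$ is a convex combination of at most $C_0+1$ of the $g_i$. It therefore suffices to bound the number of queries to the $g_i$.

**Lemma 4.** *Suppose $Z\ge Cw|\mathcal V|/\lambda$ for a large absolute constant $C$. In the norm (11), each $g_i$ is convex and $5C_0K$-smooth, and $f$ is $\frac1{40\Delta}$-strongly convex. Also, $f$ is $\frac\lambda2$-strongly convex in $\|\cdot\|_2$.*

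The ratio of the first two constants is $\kappa$, so Assumption 1 holds.

*Proof.* We first bound the effect of a cutoff. Let $G$ be a $C^2$ function with $G(0)=0$ and Euclidean Lipschitz constant $\ell$, and let $\chi=\zeta(\|\cdot\|_2/R)$. On the support of $\chi$ we have $|G|\le2R\ell$. The first and second derivatives of $\chi$ are $\mathcal O(1/R)$ and $\mathcal O(1/R^2)$. By the product rule, $\chi G$ is $\mathcal O(\ell)$-Lipschitz and

$$\|\nabla^2(\chi G)-\chi\nabla^2G\|_{\rm op}=\mathcal O(\ell/R).$$

Apply this to the cutoff inside $\Psi$ and to the two cutoffs in (12). In each case $\ell/R=\mathcal O(|\mathcal V|/Z)$. For all $x,p\in\mathbf E$ we obtain

$$p^\top\nabla^2g_i(x)p=\|p\|_2^2-\sum_v\alpha_vp_v^2+w\sum_{\pi(uv)=i}\beta_{uv}(p_u-p_v)^2+\mathrm{err},\qquad|\mathrm{err}|\le\frac\lambda2\|p\|_2^2.\tag{13}$$

The weights are

$$\alpha_v=\zeta(\|x\|_2/Z)\,U''(x_v)\in[0,1-\lambda],$$

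$$\beta_{uv}=\zeta(\|x\|_2/Z^2)\Big[\phi_{4Z}''(x_u-x_v)-\zeta\big(Z\sqrt{x_u^2+x_v^2}\big)\phi_{2/Z^2}''(x_u-x_v)\Big]\in[0,1].$$

The expression in (13) is at least $\frac\lambda2\|p\|_2^2$. Since $\pi^{-1}(i)$ is thin, it is at most $(2/\lambda+4w)\|p\|^2\le5C_0K\|p\|^2$. This proves everything except strong convexity in the norm (11).

Averaging (13) over $i$ gives $p^\top\nabla^2f(x)p\ge H/2$, where

$$H=\sum_{k\text{ unused}}p_k^2+\sum_v(1-\alpha_v)p_v^2+c\sum_{uv}\beta_{uv}(p_u-p_v)^2\ \ge\ \lambda\|p\|_2^2.$$

It remains to show that $\|p\|^2\le20\Delta H$.

Call $v$ *stiff* if $\alpha_v=0$. If $v$ is not stiff, then $\|x\|_2<2Z$ and $|x_v|>2/Z$, so $\beta_{uv}=1$ on every edge at $v$. Thus every edge has weight $\beta_{uv}=1$ or two stiff endpoints. It follows that

$$\sum_{uv}(p_u-p_v)^2\le2\Delta H.\tag{14}$$

The vector $\tilde p_v=\max\{|p_v|-\sqrt H,0\}$ vanishes at stiff vertices, and truncation does not increase differences. Hence $\mathcal E(\tilde p)\le H$. Unused coordinates satisfy $p_k^2\le H$. By Lemma 3,

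$$\|p\|_\infty^2\le2H+2\max_v\tilde p_v^2\le(4\Delta+14)H.\tag{15}$$

Now take any address map $\iota'$ and any thin set $S$ in (11). If $\iota'=\iota$, the sum over $S$ is bounded by (14). Otherwise, let $j$ be the first block on which the two labelings differ, and split $S$ into three parts.

- Edges in blocks before $j$ have the same addresses under $\iota$ and $\iota'$. By (14), they contribute at most $2\Delta H$.
- At most two edges lie in blocks $j$ and $j+1$. They contribute at most $8\|p\|_\infty^2$.
- The remaining edges have both endpoints in blocks after $j$. Their $\iota'$-addresses record different labels for block $j$, so these addresses are unused. They contribute at most $4H$.

By (15), the total is at most $(34\Delta+116)H\le80\Delta H$. Therefore $\|p\|^2\le20\Delta H$. ∎

### D.3 The minimizer

Let $\nu>0$ solve $2(\cosh\nu-1)=N^{-2}$, so that $\nu\le1/N$. Put

$$\xi_k=\frac{\cosh(\nu(M+\frac12-k))}{\cosh(\nu(M+\frac12))},\qquad\sigma=\lambda+c(1-\xi_1).$$

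By (10), $1\ge\xi_k\ge e^{-\nu k}\ge\epsilon^{1/4}$ for $0\le k\le M$. Also $\sigma\le\lambda+c/N\le2\lambda N$.

Let $\bar x$ equal $\xi_k$ on layer $k$ and $0$ on unused coordinates. We have $\xi_{M+1}=\xi_M$, and $\lambda\xi_k+c(2\xi_k-\xi_{k-1}-\xi_{k+1})=0$ for $1\le k\le M$. Together with the choice of $\sigma$, this shows that $\bar x$ minimizes the quadratic$$\bar f(x)=\frac12\sum_{k\text{ unused}}x_k^2+\frac12\mathcal E(x)-\sigma\sum_{v\in\text{layer }0}x_v .$$

Its minimum value is $-\sigma W/2\ge-\lambda NW$.

Near $\bar x$, both cutoffs in (12) equal $1$. For arguments in $[0,1]$, the functions $U(t)$ and $\Psi(s,t)$ differ from $(1-\lambda)t^2/2$ and $(s-t)^2/2$ by $\mathcal O(1/Z)$ in value and gradient. Thus

$$|f(\bar x)-\bar f(\bar x)|+\|\nabla f(\bar x)\|_2=\mathcal O(w|\mathcal V|/Z).$$

We now fix $Z=Cw|\mathcal V|/(\lambda\epsilon)$ with a large absolute constant $C$. Euclidean strong convexity and $f(0)=0$ then give

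$$\|x^*-\bar x\|_2\le\tfrac14\epsilon^{1/4},\qquad f(0)-f(x^*)\le2\lambda NW.$$

Also $Z^{-2}\le\frac14\epsilon^{1/4}$.

For $A\subseteq\mathcal V$, call a point $x$ *blind outside $A$* if $\|x\|_2\ge2Z^2$, or if $|x_v|\le Z^{-2}$ for all $v\notin A$.

**Lemma 5.** *If $A$ lies in layers $0,\dots,M/2$ and $\hat x$ is blind outside $A$, then $\hat x$ is not an $\epsilon$-solution.*

*Proof.* If $\|\hat x\|_2<2Z^2$, then $|\hat x_v-x_v^*|\ge\frac12\epsilon^{1/4}$ on the last $M/2$ layers. Hence $\|\hat x-x^*\|_2^2\ge MW\sqrt\epsilon/8$. The same bound holds if $\|\hat x\|_2\ge2Z^2$, because $\|x^*\|_2\le\sqrt{|\mathcal V|}+1$. Using $M\ge4N$,

$$f(\hat x)-f(x^*)\ge\frac\lambda4\|\hat x-x^*\|_2^2\ge\frac{\sqrt\epsilon}{16}\big(f(0)-f(x^*)\big)>\epsilon\big(f(0)-f(x^*)\big).\qquad∎$$

### D.4 A simulated oracle

By averaging over its random seed, it suffices to treat a deterministic algorithm on our random instance. Suppose it makes at most

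$$T=\frac{\gamma qM}4,\qquad\gamma=\frac1{40e\Delta},$$

queries to the $g_i$.

We run it against a simulated oracle that keeps a set $A$ of *discovered* vertices, initially layer $0$. On a query $(i,x)$, the oracle does the following.

1. It returns the value and gradient of (12), with the vertex sum restricted to $A$ and the edge sum restricted to edges that meet $A$.
2. It adds to $A$ the endpoints of all edges that meet $A$ and have $\pi(uv)=i$.
3. If $A$ now meets the last layer of a block, it adds that whole block to $A$.

*Stage $j$* is the period during which blocks $0,\dots,j-1$ are fully discovered and block $j$ is not. During this stage, only vertices of block $j$ are added.

Given $\pi$, the answers depend only on the labels of discovered vertices. So, given $\pi$ and the past, the labels outside $A$ are independent and uniform.

A point with $\|x\|_2<2Z^2$ has at most $4Z^8$ coordinates larger than $Z^{-2}$ in absolute value. The address of an undiscovered vertex takes any given value with probability at most $1/P$. Choose

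$$P=\big\lceil80(T+1)|\mathcal V|Z^8\big\rceil.$$

By a union bound, with probability at least $19/20$, every query and the output are blind outside the set $A$ current at that time.

At a blind query, the terms omitted in step 1 have zero value and gradient. On this event, the simulated run therefore coincides with the true run.

### D.5 Crossing a block

**Lemma 6.** *For each $j$, the probability that the simulation completes stage $j$ within $t=\gamma qW$ queries of its start is at most $1/20$.*

*Proof.* Suppose this happens, and trace back the discovery of the first vertex in the last layer of block $j$. This gives a path of at least $W$ edges. Its first $W$ edges form a simple path $v_0,v_1,\dots,v_W$ with these properties:

- $v_0$ lies in layer $(j-1)W$, and the other vertices lie in block $j$;
- $v_l$ is discovered through the edge $E_l=v_{l-1}v_l$ at query $t_l$ of the stage;
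- $1\le t_1<\dots<t_W\le t$.

We say that such a path is *followed*. There are at most $W\Delta^W$ candidate paths.

Fix a candidate. Condition on all labels and on the values of $\pi$ off the path. The tuple $(\pi(E_1),\dots,\pi(E_W))$ is then uniform on a set of size at least $(q/2)^W$, because the block has at most $q/2$ edges. The run before stage $j$ does not depend on this tuple, since no $E_l$ meets $A$ before then.

We claim that, among the tuples for which the path is followed, the times $t_1,\dots,t_W$ determine the tuple. We reconstruct the run by induction, with $t_0=0$.

For queries numbered in $(t_{l-1},t_l]$, the only path edges that meet $A$ are $E_1,\dots,E_l$. The values $\pi(E_1),\dots,\pi(E_{l-1})$ have already been recovered. The edge $E_l$ plays no part in queries before $t_l$, since otherwise $v_l$ would be discovered earlier. So the run is determined up to query $t_l$, and the index of that query is $\pi(E_l)$. This proves the claim.

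The path is therefore followed with probability at most

$$\binom{\lfloor t\rfloor}W\Big(\frac2q\Big)^W\le(2e\gamma)^W.$$

Summing over candidates gives $W(2e\gamma\Delta)^W=W20^{-W}\le1/20$. ∎

### D.6 Completing the proof

Note that $T=tJ/4$. If the first $J/2$ stages are completed within $T$ queries, then at least $J/4$ of them take at most $t$ queries each. By Lemma 6, the expected number of such short stages among the first $J/2$ is at most $J/40$. By Markov's inequality, the first $J/2$ stages are completed with probability at most $1/10$.

Hence, with probability at least $17/20$, the true run equals the simulated run and its output is blind outside a subset of layers $0,\dots,M/2$. By Lemma 5, the algorithm then fails.

A successful algorithm must therefore make more than $T/(C_0+1)$ queries to the $f_l$. By (10),

$$T=\Omega\Big(q_1N\log\frac1\epsilon\Big)=\Omega\Big(\sqrt{\frac{q_1K}\lambda}\,\log\frac1\epsilon\Big)=\Omega\Big(\sqrt{\rho\kappa\min\{n,\kappa\}}\,\log\frac1\epsilon\Big).$$

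For the term $n$, we use the same space and the same $L$ and $\mu$. Let every component be $\frac\mu2\|x\|_2^2$. Add $\pm\mu nx_k$, with a random sign, to one uniformly random component, where $k$ is a fixed coordinate. Assumption 1 holds because $\rho\le\kappa$.

An $\epsilon$-solution determines the sign. With at most $n/10$ queries, the special component is seen with probability at most $1/10$. The success probability is then at most $\frac1{10}+\frac12<\frac23$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## E Proof of Theorem 3

Use the construction of Appendix D with $\rho=\kappa$ and $\epsilon=e^{-32}$. Then

$$\lambda=1/K,\qquad q_1=\lfloor K\rfloor,\qquad N^2\le2K\le4q_1,\qquad M\le8N.$$

The whole graph has at most $\Delta W(M+1)\le18\Delta N^2\le q/2$ edges.

We make three changes.

1. The map $\pi$ is a single uniform injection of all edges into $[q]$.
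2. The address of a vertex outside layer $0$ is simply $(v,a_v)$.
3. The norm is $\|x\|=\max\{\|x\|_\infty,\sqrt\lambda\,\|x\|_2\}$.

Each $g_i$ now contains at most one edge, so (13) is again at most $(2/\lambda+4w)\|p\|^2$. The bound $\|p\|^2\le20\Delta H$ follows directly from (15) and $H\ge\lambda\|p\|_2^2$. Thus Lemma 4 holds for the new norm.

Sections D.3 and D.4 are unchanged. In Lemma 6, the conditional tuple is still uniform on at least $(q/2)^W$ values, because the graph has at most $q/2$ edges. Section D.6 then gives the lower bound $\Omega(\kappa^{3/2})$.

Finally, the dimension is at most $|\mathcal V|P$, and $|\mathcal V|$, $Z$, $T$ and $P$ are all bounded by polynomials in $\kappa$. ∎
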